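# An elementary derivation of the functional equation for the structure function of the one-dimensional log-gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forrester, Jancovici and McAnally showed, for rational $\beta$, that the structure function of the log-gas at density $\rho$ equals $|k|f(|k|;\beta)/\pi\beta$ for $|k|<\min(2\pi\rho,\pi\beta\rho)$. Here $f$ is analytic in the disc of that radius and obeys $f(k;\beta)=f(-2k/\beta;4/\beta)$. Their argument rests on Ha's exact correlation function for the Calogero–Sutherland model. We give a short proof from the Boltzmann factor, valid for every real $\beta>0$, with the Fourier transform taken in the sense of distributions. Its main steps are one integration by parts and one bound in a weighted maximum norm. It also gives the polynomial form of the Taylor coefficients which those authors conjectured, and a recurrence from which their expansion follows by hand.

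## 1 Introduction

Let $N$ unit charges at points $x_1,\dots,x_N$ of a circle of circumference $L$ repel logarithmically at inverse temperature $\beta>0$. With $\theta_j=2\pi x_j/L$ and $z_j=e^{i\theta_j}$, the Boltzmann factor is proportional to

$$W=\prod_{1\le j<l\le N}|z_j-z_l|^\beta. \tag{1.1}$$

This is the one-component log-gas, or circular $\beta$ ensemble. We write $\langle\cdot\rangle$ for the normalized average, hold the density $\rho=N/L$ fixed, and put $\lambda=\beta/2$.

Let $\rho_{(2)}$ be the two-body density of the finite system, and let $\sigma_N$ be the measure $(\rho_{(2)}(0,x)+\rho\delta(x))\,dx$, extended to the line with period $L$. Denote by $\sigma$ its limit as $N\to\infty$, tested against continuous functions of compact support. The structure function is

$$S(k;\beta)=\int_{-\infty}^{\infty}e^{ikx}\big(\sigma(dx)-\rho^2dx\big), \tag{1.2}$$

understood as the Fourier transform of a tempered distribution. We will not need to know that $\sigma_N$ converges. Our argument shows that subsequential limits exist and are tempered, and $\sigma$ may be any one of them.

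The result to be proved is the following.

**Theorem.** *There are monic polynomials $p_j$ of degree $j=0,1,2,\dots$, with rational coefficients and satisfying*

$$p_j(\lambda)=(-\lambda)^j\,p_j(1/\lambda), \tag{1.3}$$

*such that for all real $\beta>0$ and $\rho>0$ the series*

$$f(k;\beta)=\sum_{j=0}^\infty p_j(\beta/2)\Big(\frac{k}{\pi\beta\rho}\Big)^j \tag{1.4}$$

*converges in the complex disc $|k|<k_*:=\min(2\pi\rho,\pi\beta\rho)$, and*

$$S(k;\beta)=\frac{|k|}{\pi\beta}\,f(|k|;\beta),\qquad -k_*<k<k_*. \tag{1.5}$$

*In particular $f$ is analytic in this disc, and there*

$$f(k;\beta)=f\Big(-\frac{2k}{\beta};\frac4\beta\Big). \tag{1.6}$$

The analyticity and the functional equation (1.6) are due to Forrester, Jancovici and McAnally [4], for rational $\beta$. Their deduction is brief, but it starts from Ha's formula [7], which for $\lambda=p/q$ gives $S$ as a $(p+q)$-fold integral. That formula requires the expansion of the density in Jack polynomials, the norms of those polynomials, and the thermodynamic limit of a sum over partitions. The polynomial form (1.4) was conjectured in [4], and was assumed there in finding most of $p_1,\dots,p_9$. Forrester [2] later added $p_{10}$.

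The work closest to ours is that of Witte and Forrester [10]. They derived loop equations for (1.1), computed ten orders of the $1/N$ expansion of the Fourier coefficients of the two-point function, and matched the result with the expansion in [4]. They also gave the finite $N$ form of the duality [10, Prop. 4.7]. Forrester and Shen [6] carried the method over to the circular Jacobi ensemble. The use of loop equations, and the idea of reading a duality off from them (see also [3]), are therefore not new. Nor do we claim priority for the polynomial form, which is quoted as known in [2, 6]. Other routes to the finite $N$ moments [8] and their duality [1, 5] again use Jack polynomials.

An expansion in $1/N$ at fixed Fourier index $n$ does not by itself give the Theorem, since $k$ is proportional to $n/N$. The step we add is an elementary estimate showing that the expansion converges, uniformly in $N$, on compact parts of the whole range $|k|<k_*$. With it, no exact solution, Selberg integral or symmetric function theory is needed.

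In Section 2 we write the loop equations as a single linear recurrence. Iterating it gives the polynomials $p_j$ and their symmetry in Section 3. Section 4 contains the estimate, and Section 5 completes the proof by taking $N\to\infty$. Section 6, which is not needed for the Theorem, gives a rule for computing the $p_j$. The results up to $j=10$ are listed in the final section.

## 2 A recurrence for the finite system

For $n\in\mathbb Z$ put $t_n=\sum_j z_j^n$ and $k_n=2\pi n/L$. The Fourier coefficients of $\sigma_N$ are

$$S_N(k_n):=\int_{[0,L)}e^{ik_nx}\,\sigma_N(dx)=\frac1L\langle t_nt_{-n}\rangle. \tag{2.1}$$

To obtain closed equations we allow the factor $t_n$ to break into a product. For a sequence $\mu=(\mu_1,\dots,\mu_\ell)$ of positive integers, write $\ell(\mu)=\ell$, $|\mu|=\sum_i\mu_i$ and $t_\mu=\prod_it_{\mu_i}$. For nonempty $\mu$ define

$$v(\mu)=\frac{\lambda}{|\mu|}\langle t_\mu\,t_{-|\mu|}\rangle,\qquad\text{so that}\qquad S_N(\pm k_n)=\frac{k_n}{\pi\beta}\,v(n)\quad(n\ge1). \tag{2.2}$$

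Let $\mu+me_i$ be the sequence $\mu$ with $m$ added to its $i$th entry. Define an operator $T=T_\lambda$ on functions of nonempty sequences by

$$(Tg)(m,\mu)=(\lambda-1)\,m\,g(m,\mu)-\lambda\sum_{a=1}^{m-1}g(a,m-a,\mu)-\sum_i\mu_i\big[g(\mu+me_i)-g(\mu)\big]. \tag{2.3}$$

Here $m\ge1$ is the first entry and $\mu$ is the rest of the sequence. If $\mu$ is empty the last sum is absent. Note that $T$ does not depend on $N$.

Let $g_0$ equal $1$ on sequences of length one and $0$ on longer sequences. We claim that

$$v=g_0+\frac1{\lambda N}\,Tv. \tag{2.4}$$

To prove this, set $D_j=-i\,\partial/\partial\theta_j$. Then $D_j\log W=\lambda\sum_{l\ne j}(z_j+z_l)/(z_j-z_l)$, so for $m\ge1$

$$\sum_jz_j^mD_j\log W=\lambda\sum_{j<l}(z_j+z_l)\frac{z_j^m-z_l^m}{z_j-z_l}=\lambda(N-m)t_m+\lambda\sum_{a=1}^{m-1}t_at_{m-a}. \tag{2.5}$$

As $\beta>0$, the function $W$ is absolutely continuous in each angle, and $D_jW$ is integrable over the torus. Hence, with $n=m+|\mu|$,

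$$\sum_j\int_{[0,2\pi]^N}D_j\big(z_j^m\,t_\mu\,t_{-n}\,W\big)\,d\theta_1\cdots d\theta_N=0.$$

Expand the derivative using (2.5), $D_jz_j^m=mz_j^m$ and $\sum_jz_j^mD_jt_b=b\,t_{b+m}$. After normalizing and multiplying by $\lambda/n$, we obtain

$$\big(\lambda N-(\lambda-1)m\big)v(m,\mu)+\lambda\sum_{a=1}^{m-1}v(a,m-a,\mu)+\sum_i\mu_i\,v(\mu+me_i)=\lambda\langle t_\mu t_{-|\mu|}\rangle.$$

The right side is $\lambda N$ if $\mu$ is empty, and $\sum_i\mu_iv(\mu)$ otherwise. This is (2.4).

## 3 The functional equation

Iteration of (2.4) leads to the functions $g_j=T^jg_0$. On sequences of any fixed length, $g_j$ is a polynomial in $\lambda$ and the entries, with rational coefficients. Its degree in $\lambda$ and its total degree in the entries are both at most $j$.

This follows by induction on $j$, because each term of (2.3) raises each of the two degrees by at most one. For the middle term we use the fact that $\sum_{a=1}^{m-1}a^b(m-a)^c$ is a polynomial in $m$ of degree $b+c+1$ with rational coefficients.

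We now define $p_j(\lambda)$ to be the coefficient of $n^j$ in $g_j(n)$. Thus

$$p_j(\lambda)=\lim_{n\to\infty}n^{-j}g_j(n). \tag{3.1}$$

The three terms of (2.3) change the length of a sequence by $0$, $+1$ and $-1$ respectively. With $(Jg)(\mu)=(-\lambda)^{\ell(\mu)-1}g(\mu)$, comparison term by term therefore gives

$$T_\lambda=-\lambda\,J^{-1}\,T_{1/\lambda}\,J. \tag{3.2}$$

Now $Jg_0=g_0$, and $J$ does not alter values on sequences of length one. So $(T_\lambda^jg_0)(n)=(-\lambda)^j(T_{1/\lambda}^jg_0)(n)$, and (1.3) follows from (3.1).

At $\lambda=0$, (2.3) gives $g_j(n)=(-n)^j$, so $p_j(0)=(-1)^j$. By (1.3), $p_j$ is then monic of degree $j$.

Finally, (1.3) says that the power series on the two sides of (1.6) have the same coefficients. It remains to prove that (1.4) converges for $|k|<k_*$ and that (1.5) holds.

## 4 Convergence of the expansion

Fix an integer $n\ge1$. The right side of (2.3) involves no sequence with sum greater than $m+|\mu|$. Hence $T$ acts on functions on the finite set of sequences with $1\le|\mu|\le n$.

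Put $\Lambda=\max(1,\lambda)$, and note that

$$|\lambda-1|+\frac\lambda\Lambda=\Lambda,\qquad k_*=\frac{\pi\beta\rho}{\Lambda}. \tag{4.1}$$

For a parameter $M>1$ define

$$h=\frac n{M^2},\qquad w(m)=M^{\max(1,\,m/h)},\qquad \omega(\mu)=\prod_i\frac{w(\mu_i)}{\Lambda},\qquad \|g\|=\max_{1\le|\mu|\le n}\frac{|g(\mu)|}{\omega(\mu)}.$$

The weight $w$ is large, which makes the term $g(\mu)$ in (2.3) negligible. It is also nearly an exponential, so it hardly affects the other terms. Precisely, we will show that

$$\|Tg\|\le\Big(1+\frac3M\Big)\Lambda n\,\|g\|. \tag{4.2}$$

The function $w$ is nondecreasing and satisfies $w\ge M$. Also $w(a+b)\le w(a)w(b)$, with equality when $a,b\ge h$. At most $2h$ of the integers $1\le a\le m-1$ have $a<h$ or $m-a<h$, and for each of these $w(a)w(m-a)\le Mw(m)$. Consequently

$$\sum_{a=1}^{m-1}w(a)w(m-a)\le(m+2hM)\,w(m)=\Big(m+\frac{2n}M\Big)w(m).$$

In terms of $\omega$, these facts give

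$$\sum_{a=1}^{m-1}\frac{\omega(a,m-a,\mu)}{\omega(m,\mu)}\le\frac1\Lambda\Big(m+\frac{2n}M\Big),\qquad\frac{\omega(\mu+me_i)}{\omega(m,\mu)}\le\Lambda,\qquad\frac{\omega(\mu)}{\omega(m,\mu)}\le\frac\Lambda M.$$

So if $\|g\|\le1$ and $m+|\mu|\le n$, then (2.3) and (4.1) yield

$$\frac{|(Tg)(m,\mu)|}{\omega(m,\mu)}\le|\lambda-1|\,m+\frac\lambda\Lambda\Big(m+\frac{2n}M\Big)+\Lambda|\mu|\Big(1+\frac1M\Big)\le\Lambda(m+|\mu|)+\frac{3\Lambda n}M.$$

This proves (4.2).

Since $\|g_0\|\le\Lambda$ and $\omega(n)=M^{M^2}/\Lambda$, it follows that

$$n^{-j}|g_j(n)|\le M^{M^2}\big((1+3/M)\Lambda\big)^j\qquad(n\ge1,\ j\ge0). \tag{4.3}$$

By (3.1) the same bound holds for $|p_j(\lambda)|$. As $M$ may be arbitrarily large, (1.4) converges for $|k|<\pi\beta\rho/\Lambda=k_*$.

## 5 The thermodynamic limit

Fix $0<K<k_*$, and choose $M$ so that $q:=(1+3/M)K/k_*<1$. Suppose that $0<k_n\le K$. Since $n/\lambda N=k_n/\pi\beta\rho$, the bound (4.2) shows that $T/\lambda N$ has norm at most $q$. Iteration of (2.4) therefore converges, giving

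$$v(\mu)=\sum_{j=0}^\infty\frac{g_j(\mu)}{(\lambda N)^j},\qquad 1\le|\mu|\le n. \tag{5.1}$$

In particular

$$|v(n)-f(k_n;\beta)|\le\varepsilon_n:=\sum_{j=0}^\infty\big|n^{-j}g_j(n)-p_j(\lambda)\big|\Big(\frac K{\pi\beta\rho}\Big)^j.$$

The numbers $\varepsilon_n$ do not depend on $N$. By (4.3) the $j$th summand is at most $2M^{M^2}q^j$, so (3.1) and dominated convergence give $\varepsilon_n\to0$ as $n\to\infty$. For bounded $n$, on the other hand, $k_n\to0$ as $N\to\infty$. Recalling (2.2), we conclude that

$$\max_{0<|k_n|\le K}\Big|S_N(k_n)-\frac{|k_n|}{\pi\beta}f(|k_n|;\beta)\Big|\longrightarrow0\qquad(N\to\infty). \tag{5.2}$$

To deduce (1.5) we must exchange this limit with the Fourier transform. Let $\phi$ be smooth with support in $(-K,K)$, and put $\hat\phi(x)=\int\phi(k)e^{ikx}dk$. Poisson summation and (2.1) give

$$\int\hat\phi\,d\sigma_N=2\pi\rho^2\phi(0)+\frac{2\pi}L\sum_{n\ne0}\phi(k_n)S_N(k_n). \tag{5.3}$$

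By (5.2), the right side has modulus at most $C\max|\phi|$, with $C$ independent of $N$.

First take $\phi(k)=e^{-ika}(\chi*\chi)(k)$, where $a$ is real and $\chi\ge0$ is smooth, even, not identically zero, and supported in $|k|<\min(1,K/2)$. Then $\hat\phi(x)=\hat\chi(x-a)^2$ is nonnegative, and $\hat\chi$ has a positive minimum on $[0,1]$. Since $\sigma_N$ is a positive measure, we get

$$\sup_{N,\,a}\ \sigma_N([a,a+1])<\infty. \tag{5.4}$$

Thus subsequential limits $\sigma$ exist, and all are tempered.

Now let $\phi$ be general. Since $\hat\phi$ decays rapidly, (5.4) makes the tails of the integral in (5.3) uniformly small. That integral therefore tends to $\int\hat\phi\,d\sigma$ along the subsequence defining $\sigma$. On the right side, $2\pi\rho^2\phi(0)=\rho^2\int\hat\phi\,dx$, and by (5.2) the remaining term is a Riemann sum up to an error tending to zero. Hence

$$\int\hat\phi(x)\big(\sigma(dx)-\rho^2dx\big)=\int\phi(k)\,\frac{|k|}{\pi\beta}f(|k|;\beta)\,dk.$$

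As $K<k_*$ was arbitrary, this is (1.5), and the Theorem is proved.

## 6 Computing the polynomials $p_j$

By (3.1), only the part of $g_j$ of top degree in the entries matters. On sequences of length $\ell$ write

$$g_j(\mu)=(-1)^{\ell-1}\sum_{|\kappa|=j}A(\kappa)\prod_{i=1}^\ell\frac{\mu_i^{\kappa_i}}{\kappa_i!}+\text{terms of lower degree}, \tag{6.1}$$

where $\kappa$ runs over $\ell$-tuples of nonnegative integers. Then $p_j=A(j)/j!$.

The function $v$ is symmetric in the entries of $\mu$, and for fixed $\mu$ the expansion (5.1) holds for all large $N$. By uniqueness of power series coefficients each $g_j$ is symmetric, and hence so is $A$.

The leading term of $\sum_{a=1}^{m-1}a^b(m-a)^c$ is $b!\,c!\,m^{b+c+1}/(b+c+1)!$. It follows that in $g_{j+1}=Tg_j$, the part of degree $j+1$ of each of the three terms in (2.3) is divisible by $m$. By symmetry and the definition of $g_0$, the coefficient $A$ therefore vanishes whenever one of its indices is zero, with the single exception $A(0)=1$.

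Put $u=\lambda-1$. For $r\ge1$, comparing coefficients of $m^r\prod_i\mu_i^{\kappa_i}$ gives

$$A(r,\kappa)=ru\,A(r-1,\kappa)+\lambda\sum_{b+c=r-1}A(b,c,\kappa)+\sum_i\kappa_i\,A\big(\kappa+(r-1)e_i\big). \tag{6.2}$$

Each term on the right has index sum one less than the term on the left, so (6.2) determines every $p_j$.

The case $r=1$ reads $A(1,\kappa)=|\kappa|A(\kappa)$ for nonempty $\kappa$. Using this to remove the terms with three indices, we find for $j,s\ge1$

$$\begin{aligned}
A(j)&=ju\,A(j-1)+\lambda\sum_{b=1}^{j-2}A(b,j-1-b),\\
A(1,s)&=s\,A(s),\\
A(2,s)&=2u\,A(1,s)+s\,A(s+1),\\
A(3,s)&=3u\,A(2,s)+s\,A(s+2)+\lambda(s+1)A(1,s),\\
A(4,s)&=4u\,A(3,s)+s\,A(s+3)+2\lambda(s+2)A(2,s).
\end{aligned} \tag{6.3}$$

Together with symmetry, these five rules suffice for $j\le10$. The first values are

$$A(1)=u,\qquad A(2)=2u^2,\qquad A(3)=6u^3+\lambda u,\qquad A(4)=24u^4+12\lambda u^2.$$

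Next $A(1,3)=18u^3+3\lambda u$ and $A(2,2)=20u^3+2\lambda u$, so that $A(5)=120u^5+116\lambda u^3+8\lambda^2u$.

## 7 Conclusion

Continuing with (6.3), the polynomials in (1.4) take the form

$$p_j(\lambda)=\frac1{j!}\sum_sc_{j,s}\,\lambda^s(\lambda-1)^{j-2s}, \tag{7.1}$$

with the following nonzero coefficients.

| $j$ | $c_{j,0}$ | $c_{j,1}$ | $c_{j,2}$ | $c_{j,3}$ | $c_{j,4}$ |
|---:|---:|---:|---:|---:|---:|
| 1 | 1 | | | | |
| 2 | 2 | | | | |
| 3 | 6 | 1 | | | |
| 4 | 24 | 12 | | | |
| 5 | 120 | 116 | 8 | | |
| 6 | 720 | 1104 | 228 | | |
| 7 | 5040 | 10956 | 4422 | 180 | |
| 8 | 40320 | 115680 | 75136 | 9112 | |
| 9 | 362880 | 1308384 | 1222608 | 290352 | 8064 |
| 10 | 3628800 | 15871680 | 19844352 | 7623792 | 628416 |

For example, the fifth row gives

$$p_5(\lambda)=(\lambda-1)\Big(\lambda^4-\frac{91}{30}\lambda^3+\frac{62}{15}\lambda^2-\frac{91}{30}\lambda+1\Big).$$

When multiplied out, the first nine rows reproduce the expansion in [4, Section 8], and the tenth reproduces [2, Prop. 1]. They are obtained here for all $\beta>0$, without interpolation or perturbation about special couplings.

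The radius $k_*$ is the one stated in Sections 1 and 2 of [4], and in general the disc cannot be enlarged. Indeed, the classical evaluations recalled in [4, Section 5],

$$f(k;1)=1-\tfrac12\log\Big(1+\frac k{\pi\rho}\Big),\qquad f(k;4)=1-\tfrac12\log\Big(1-\frac k{2\pi\rho}\Big),$$

each have a singularity on $|k|=k_*$. The first shows that $2\pi\rho\beta$, printed in the abstract of [4], cannot replace $\pi\beta\rho$ in the radius of analyticity.

We remark finally on the origin of the functional equation. The operator $T$ can leave a Fourier mode alone, split it in two, or lower the number of modes by merging or removing one. Apart from the removal term, it has the form of the Lax operator of Nazarov and Sklyanin [9], although none of their theory has been used. A contribution to $g_j(n)$ begins and ends with a single mode, so each splitting is balanced by one lowering. A contribution with $s$ splittings therefore carries the factor $\lambda^s(\lambda-1)^{j-2s}$ seen in (7.1), and each such factor satisfies (1.3) on its own.

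## References

[1] I. Dumitriu and E. Paquette, Global fluctuations for linear statistics of $\beta$-Jacobi ensembles, arXiv:1203.6103.

[2] P.J. Forrester, Differential identities for the structure function of some random matrix ensembles, arXiv:2006.00668.

[3] P.J. Forrester, High-low temperature dualities for the classical $\beta$-ensembles, arXiv:2103.11250.

[4] P.J. Forrester, B. Jancovici and D.S. McAnally, Analytic properties of the structure function for the one-dimensional one-component log-gas, *J. Stat. Phys.* **102** (2001), 737–780; arXiv:cond-mat/0002060.

[5] P.J. Forrester, A.A. Rahman and N.S. Witte, Large $N$ expansions for the Laguerre and Jacobi $\beta$ ensembles from the loop equations, arXiv:1707.04842.

[6] P.J. Forrester and B.-J. Shen, Expanding the Fourier transform of the scaled circular Jacobi $\beta$ ensemble density, *J. Stat. Phys.* **190** (2023), 160; arXiv:2306.00525.

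[7] Z.N.C. Ha, Fractional statistics in one dimension: view from an exactly solvable model, *Nucl. Phys. B* **435** (1995), 604–636.

[8] T. Jiang and S. Matsumoto, Moments of traces of circular beta-ensembles, *Ann. Probab.* **43** (2015), 3279–3336; arXiv:1102.4123.

[9] M. Nazarov and E. Sklyanin, Integrable hierarchy of the quantum Benjamin–Ono equation, *SIGMA* **9** (2013), 078.

[10] N.S. Witte and P.J. Forrester, Loop equation analysis of the circular $\beta$ ensembles, *J. High Energy Phys.* **02** (2015), 173; arXiv:1409.6038.
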